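\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\Bes}{\mathcal J}

\title{\bf Correspondence Theorems for Global Metric Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global quantiles, ranks and signs in a metric space all derive from one function,
$J_\mu(u)=\Prob\{d(X,X')\le d(X,u)\}$, where $X$ and $X'$ are independent with law $\mu$. We ask whether this function determines $\mu$, as a distribution function should. In the Euclidean plane it does not: we construct distinct smooth positive densities, arbitrarily close to the Gaussian in total variation, with the same $J_\mu$. In standard spaces of functional and distributional data the answer is positive. Apart from laws on at most two points, $J_\mu$ determines every law on $L^p[0,1]$ when $p$ is not an even integer, and every law on an infinite-dimensional Hilbert space that has either bounded finite-dimensional densities or an exponential moment. It also determines light-tailed laws on the Wasserstein space of the line and on $L^p$ spaces of curves in any unbounded Polish space. Under the uniform metric on $C[0,1]$, the center-outward ordering alone distinguishes all fully supported laws without distance ties. A consistent homogeneity test with complexity $O(n^2\log n)$ follows.
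\end{abstract}

\noindent{\it Keywords:} Metric space, Global metric quantile, Characterization of distributions, Data depth, Functional data

\section{Introduction}

Curves, probability distributions and trajectories of non-Euclidean objects are often analyzed through their pairwise distances. A nonparametric theory for such data needs counterparts of the distribution function and its quantiles. On the real line, these are useful because they determine the law. A counterpart without this property leaves some alternatives invisible at every sample size.

In Euclidean space, the property holds for spatial quantiles \citep{Kol} and center-outward quantiles \citep{Hallin}, and it fails for halfspace depth \citep{Nagy}. Positive results are also available for kernel depths \citep{WN} and, recently, for spatial depth \citep{SD}. All of these use more than the order of the distances. Halfspace depth has a purely ordinal version \citep{Dai}, but it degenerates for many infinite-dimensional laws \citep{CC}. The metric distribution function (MDF) of \citet{Wang} and the distance profiles of \citet{Dubey} record the masses of all balls. These masses determine the law in separable Banach spaces \citep{PT} and in directionally limited spaces \citep{Wang}, though not in all compact metric spaces \citep{Davies}. The MDF has two arguments, however, and it orders the data only relative to a chosen center.

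\citet{Liu} removed the center by averaging the MDF over its first argument. The resulting function $J_\mu$ generates their global quantiles, ranks, signs and depth. It has no tuning parameter and uses only comparisons of distances. They left unaddressed what the averaging loses, and we know of no characterization theorem for $J_\mu$ in any space. The results on balls do not settle the matter. They start from a full distribution function at each point and are linear in $\mu$, whereas $J_\mu$ supplies one number at each point and is quadratic in $\mu$.

This paper shows that the answer depends on dimension, and that infinite dimension is the favorable case. Theorem~\ref{thm:sat} proves that $J_\mu$ determines the law in a class of spaces that includes Hilbert space, the Wasserstein space of the line, and spaces of object-valued curves. In many of them no moment condition is needed. Theorem~\ref{thm:hilbert} allows arbitrarily heavy tails in Hilbert space. Theorem~\ref{thm:sup} shows that in $C[0,1]$ even the values of $J_\mu$ can be discarded, since its ordering of the space already determines the law. In contrast, Theorem~\ref{thm:plane} shows that $J_\mu$ fails to determine smooth positive densities on $\R^2$.

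Section~\ref{sec:pre} fixes notation and represents $J_\mu$ by a random ball. Section~\ref{sec:inf} gives the positive results, and Section~\ref{sec:plane} the counterexample. Section~\ref{sec:test} treats the empirical version and a homogeneity test. Section~\ref{sec:end} lists what remains open. The Appendix contains all proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Global metric distribution function and quantiles}

Throughout, $(\M,d)$ is a complete separable metric space with a base point $o$, and a law is a Borel probability measure. Let $X$ and $X'$ be independent with law $\mu$. The MDF is $F_\mu(x,u)=\Prob\{d(x,X')\le d(x,u)\}$. We call
\[
J_\mu(u)=\E F_\mu(X,u)=\Prob\{d(X,X')\le d(X,u)\},\qquad u\in\M,
\]
the {\it global metric distribution function} (GMDF). Writing $F_J$ for the distribution function of $J_\mu(X)$, \citet{Liu} define the global quantile regions by
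\[
\bar Q_\mu(\tau)=\{u\in\M: F_J(J_\mu(u))\le\tau\},\qquad \tau\in[0,1].
\]

\begin{definition}
A law $\mu$ is determined by its GMDF if no other law $\nu$ on $\M$ satisfies $J_\nu=J_\mu$.
\end{definition}

The competitor $\nu$ is arbitrary in this definition. The following assumptions are used only where they are cited.

\begin{assumption}\label{a:ties}
Every sphere $\{y:d(x,y)=r\}$, $x\in\M$, $r\ge0$, has probability zero.
\end{assumption}

\begin{assumption}\label{a:full}
Every nonempty open set has positive probability.
\end{assumption}

Assumption~\ref{a:ties} makes $J_\mu$ continuous, by dominated convergence. If Assumption~\ref{a:full} also holds and $\M$ is connected, then $F_J$ is strictly increasing on the range of $J_\mu$. In that case the quantile regions determine the ordering induced by $J_\mu$, and together with $F_J$ they determine $J_\mu$ itself.

\subsection{Random ball representation}

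Put $R=d(X,X')$ and let $\Lambda_\mu$ be the law of $(X,R)$. Then
\begin{equation}\label{eq:cover}
1-J_\mu(u)=\Lambda_\mu\{(x,r):d(x,u)<r\}
\end{equation}
is the probability that a random open ball covers $u$. Lemma~\ref{lem:ball} reduces our problem to recovering the law of this ball from its one-point coverage probabilities. See Appendix~\ref{p:ball} for its proof.

\begin{lemma}\label{lem:ball}
If $\Lambda_\mu=\Lambda_\nu$ on $\M\times(0,\infty)$ and the support of $\mu$ has at least three points, then $\mu=\nu$.
\end{lemma}

The restriction cannot be removed. All point masses have $J_\mu\equiv1$, and exchanging the weights of a two-point law leaves $J_\mu$ unchanged. We call a law {\it nondegenerate} if its support has at least three points.

\section{Correspondence in infinite-dimensional spaces}\label{sec:inf}

\subsection{Saturated metric spaces}

In many infinite-dimensional spaces, a single point can imitate an average of several points.

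\begin{definition}\label{def:sat}
Let $1\le p<\infty$. The space $\M$ is $p$-saturated if, for all points $u_1,\dots,u_k$, all weights $t_i\ge0$ with sum one, and all $c\ge0$, there are $v_n\in\M$ such that
\[
d(x,v_n)^p\longrightarrow\sum_{i=1}^k t_i\,d(x,u_i)^p+c\qquad\text{for every }x\in\M.
\]
\end{definition}

For a complete separable space $(\mathcal N,d_{\mathcal N})$, let $L^p([0,1];\mathcal N)$ be the space of $p$-integrable curves with $d(x,y)^p=\int_0^1d_{\mathcal N}(x(t),y(t))^p\,dt$. Proposition~\ref{prop:ex} gives the main examples. See Appendix~\ref{p:ex} for its proof.

\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item[(i)] Infinite-dimensional Hilbert space and the Wasserstein space $W_2(\R)$ are $2$-saturated.
\item[(ii)] If $\mathcal N$ is unbounded, then $L^p([0,1];\mathcal N)$ is $p$-saturated.
\end{enumerate}
\end{proposition}

Part (ii) covers curves of positive definite matrices, of phylogenetic trees and of multivariate distributions. It imposes no condition of curvature, dimension or negative type on $\mathcal N$. Theorem~\ref{thm:sat} is our first correspondence theorem. See Appendix~\ref{p:sat} for its proof.

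\begin{theorem}\label{thm:sat}
A nondegenerate law $\mu$ is determined by its GMDF in each of the following cases.
\begin{enumerate}
\item[(i)] $\M$ is $1$-saturated.
\item[(ii)] $\M=L^p[0,1]$, where $1\le p<\infty$ is not an even integer.
\item[(iii)] $\M$ is $p$-saturated with $p>1$, and $\E\exp\{\epsilon\,d(o,X)^{p-1}\}<\infty$ for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Saturation turns \eqref{eq:cover} into a Radon transform with incomplete data. We then differentiate with respect to the hyperplane, a classical device for Radon support theorems \citep[see][]{Str}. The exceptional role of even $p$ is familiar from the equimeasurability theorem of Plotkin and \citet{Rudin}.
\end{remark}

\subsection{Heavy tails in Hilbert space}

Rank methods are most attractive when moments are missing, and Hilbert space is the most common setting for functional data. It is not covered by parts (i) and (ii) of Theorem~\ref{thm:sat}. Lemma~\ref{lem:cone} extracts information from the GMDF there without any tail condition.

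\begin{lemma}\label{lem:cone}
On an infinite-dimensional Hilbert space, $J_\mu$ determines
$\E[e^{i\langle\omega,X\rangle}\sin(\tau R)]$ for all $\omega\in\M$ and $\tau>\|\omega\|$.
\end{lemma}

Any discrepancy between two laws with the same GMDF is therefore band-limited in the radius. A nonzero band-limited function cannot be too small, either near zero or near infinity. This gives Theorem~\ref{thm:hilbert}. See Appendix~\ref{p:hilbert} for both proofs.

\begin{theorem}\label{thm:hilbert}
Let $\M$ be an infinite-dimensional Hilbert space. For every $\mu$, the GMDF determines the law $\varrho$ of the interpoint distance $R$. A nondegenerate $\mu$ is determined by its GMDF if either
\begin{enumerate}
\item[(i)] $\liminf_{r\downarrow0}r^{-k}\,\Prob(0<R\le r)=0$ for every $k$; or
\item[(ii)] $\int_0^\infty(1+r^2)^{-1}\log\varrho'(r)\,dr=-\infty$, where $\varrho'$ is the density of the absolutely continuous part of $\varrho$.
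\end{enumerate}
\end{theorem}

Condition (i) says that the data are infinite-dimensional. It holds if, for every $k$, some $k$-dimensional orthogonal projection of $X$ has a bounded density. It therefore covers Gaussian, Student and Cauchy processes of infinite rank. Condition (ii) is Krein's condition from the moment problem.

\begin{remark}\label{rem:extra}
If $\mu$ lives on a subspace $\R^k$, then $J_\mu(u)$ depends only on the projection of $u$ and on its distance to that subspace. Thus a nondegenerate law on $\R^k$ with an exponential moment is determined, among all laws on $\R^k$, by its GMDF on $\R^{k+1}$.
\end{remark}

\subsection{Quantile regions under the uniform metric}

In Euclidean space, the contours of an isometry-equivariant depth at a spherical law must be rotationally symmetric, so their shapes cannot be expected to reveal the law. Theorem~\ref{thm:sup} states that under the uniform metric the ordering reveals everything. See Appendix~\ref{p:sup} for its proof.

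\begin{theorem}\label{thm:sup}
Let $\M=C[0,1]$ with the uniform metric, and let $\mu$ and $\nu$ satisfy Assumptions~\ref{a:ties} and~\ref{a:full}. If
\[
J_\mu(u)\le J_\mu(v)\iff J_\nu(u)\le J_\nu(v)\qquad\text{for all }u,v\in\M,
\]
then $\mu=\nu$. In particular, $\mu=\nu$ if and only if $\bar Q_\mu(\tau)=\bar Q_\nu(\tau)$ for all $\tau$.
\end{theorem}

The proof finds two ways of moving $u$ whose effects on $J_\mu$ add exactly. As in additive utility theory \citep{Debreu}, an ordering with this structure fixes its numerical scale.

\section{Failure of correspondence in the plane}\label{sec:plane}

On a sphere, correspondence fails for a simple reason. If $\mu$ has an antipodally symmetric density, then $F_\mu(x,u)+F_\mu(-x,u)=1$, so $J_\mu\equiv1/2$. The plane has no such symmetry. Theorem~\ref{thm:plane} states that correspondence fails there too. See Appendix~\ref{p:plane} for its proof.

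\begin{theorem}\label{thm:plane}
Let $f_0$ be a rotationally symmetric density on $\R^2$ with finite variance and compactly supported characteristic function. Suppose that $f_0(x)\ge c(1+|x|)^{-K}$ for some $c,K>0$. For every $\epsilon\in(0,1)$ there are two distinct smooth rotationally symmetric densities $f_+$ and $f_-$, with $|f_\pm-f_0|\le\epsilon f_0$, whose GMDFs coincide on $\R^2$.
\end{theorem}

\begin{remark}
Admissible densities $f_0$ with any prescribed finite number of moments are $L^1$-dense among rotationally symmetric densities. To obtain one, truncate a given density and mix in a small multiple of $(1+|x|^2)^{-K/2}$. Then convolve with a concentrated rotationally symmetric Schwartz density whose Fourier transform has compact support.
\end{remark}

\section{Empirical version and a homogeneity test}\label{sec:test}

For an i.i.d.\ sample $X_1,\dots,X_n$ from $\mu$, the empirical GMDF is
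\[
J_{\mu,n}(u)=n^{-2}\sum_{i,j}1\{d(X_i,X_j)\le d(X_i,u)\}.
\]
Given an independent sample of size $n$ from $\nu$, put $T_n=\max_{i}|J_{\mu,n}(X_i)-J_{\nu,n}(X_i)|$. Sorting the rows of the pooled distance matrix computes $T_n$ in $O(n^2\log n)$ operations. Proposition~\ref{prop:test} follows from standard arguments, and it needs neither of the entropy conditions on balls used by \citet{Liu}. See Appendix~\ref{p:test} for its proof.

\begin{proposition}\label{prop:test}
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a:ties}, $\sup_u|J_{\mu,n}(u)-J_\mu(u)|\to0$ almost surely.
\item[(ii)] If $\mu=\nu$ and $\alpha\in(0,1)$, then $\Prob\{T_n>4/n+\sqrt{8\log(4n/\alpha)/n}\}\le\alpha$.
\item[(iii)] If both laws satisfy Assumptions~\ref{a:ties} and~\ref{a:full}, then $T_n\to\sup_u|J_\mu(u)-J_\nu(u)|$ almost surely.
\end{enumerate}
\end{proposition}

For laws as in (iii), the test in (ii) is thus consistent against every alternative covered by Theorems~\ref{thm:sat}--\ref{thm:sup}. For the planar pairs of Theorem~\ref{thm:plane}, $T_n$ tends to zero.

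\section{Conclusion and discussion}\label{sec:end}

In the infinite-dimensional settings studied here, averaging the MDF over its center loses no information. The function behind the global metric quantiles then has both the correspondence and the Glivenko--Cantelli property of a distribution function. In the plane, the averaging does lose information.

Three questions remain open. We do not know whether the conditions in Theorem~\ref{thm:hilbert} can be dropped. Our Euclidean counterexample is confined to dimension two, where the problem reduces to a first-order equation. Finally, we have shown that the quantile regions alone determine the law only in $C[0,1]$. In the other spaces, our results use the values of $J_\mu$ as well.

\appendix
\section{Proofs}

We write $\Sigma=\Lambda_\mu-\Lambda_\nu$. The Bessel functions of the first kind are denoted by $\Bes_0$ and $\Bes_1$. The formulas for them that we use can be found in \citet{Watson}. We also use the fact that a countable family of Borel functions separating the points of a Polish space generates its Borel $\sigma$-field \citep{Kechris}.

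\subsection{Proof of Lemma~\ref{lem:ball}}\label{p:ball}

Let $\gamma=\mu+\nu$ and $h=d(\mu-\nu)/d\gamma$. Then $\mu\otimes\mu-\nu\otimes\nu$ has density $\{h(x)+h(y)\}/2$ with respect to $\gamma\otimes\gamma$. Integrating $h(x)1\{r>0\}$ against $\Sigma$ and symmetrizing gives
\[
\iint_{x\ne y}\{h(x)+h(y)\}^2\,\gamma(dx)\gamma(dy)=0.
\]
Partition $\M$ into three Borel sets of positive $\gamma$-measure. For almost every $(x,y,z)$ in their product, $h(x)=-h(y)=h(z)=-h(x)$. Hence $h=0$ almost everywhere. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}\label{p:ex}

(i) Put $\bar u=\sum t_iu_i$. In a Hilbert space, the limit required in Definition~\ref{def:sat} is $\|x-\bar u\|^2+c'$, where $c'=c+\sum t_i\|u_i-\bar u\|^2$. Take $v_n=\bar u+\sqrt{c'}\,e_n$, where the unit vectors $e_n$ tend weakly to zero. The space $W_2(\R)$ is isometric to the convex cone of nondecreasing functions in $L^2[0,1]$. The choice $e_n=\sqrt n\,1_{(1-1/n,1)}$ keeps $v_n$ in this cone.

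(ii) Partition $[0,1)$ into intervals $I_i$ of lengths $t_i$. Fix $z_0\in\mathcal N$, choose $z_n$ with $d_{\mathcal N}(z_0,z_n)\to\infty$, and put $\epsilon_n=c/d_{\mathcal N}(z_0,z_n)^p$. Let $v_n=z_n$ on $[0,\epsilon_n)$. Elsewhere, let $v_n(t)=u_i(t)$ when the fractional part of $nt$ lies in $I_i$. The first interval contributes $c+o(1)$ to $d(x,v_n)^p$, by Minkowski's inequality. The rest contributes $\sum t_id(x,u_i)^p+o(1)$, because the periodic indicators converge weak$^*$ to $t_i$. \qed

\subsection{Proof of Theorem~\ref{thm:sat}}\label{p:sat}

Suppose that $\M$ is $p$-saturated and $J_\mu=J_\nu$. Let $\mathcal C$ be the set of finite convex combinations of the functions $d(\cdot,u)^p$. Let $\mathcal V$ be the space of their finite linear combinations whose coefficients sum to zero.

{\it Step 1.} Let $f\in\mathcal C$. For all but countably many $c>0$, the set $\{r^p-f(x)=c\}$ is $|\Sigma|$-null. For such $c$, applying \eqref{eq:cover} along the sequence in Definition~\ref{def:sat} gives $\Sigma\{r^p-f(x)>c\}=0$. Consequently,
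\begin{equation}\label{eq:radon}
\int g(r^p-f(x))\,d\Sigma=0\quad\text{for every bounded Borel $g$ vanishing on $(-\infty,0]$.}
\end{equation}

{\it Step 2.} Let $\mathcal V_0$ be the linear space of those $V\in\mathcal V$ for which $\int e^{\epsilon|V|}d(\mu+\nu)<\infty$ for some $\epsilon>0$. We show that $\mu=\nu$ if $\mathcal V_0$ separates points.

Fix $u\in\M$ and put $w=r^p-d(x,u)^p$. Given $V=\sum_{i=1}^n\eta_id(\cdot,u_i)^p\in\mathcal V_0$ and $\delta\in(0,1)$, let
\[
f_\delta=(1-\delta)d(\cdot,u)^p+\frac\delta n\sum_{i=1}^nd(\cdot,u_i)^p,\qquad w_\delta=r^p-f_\delta(x).
\]
For small $|s|$ we have $f_\delta-sV\in\mathcal C$. Thus $\int g(w_\delta+sV)\,d\Sigma=0$ for $g\in C_c^\infty(0,\infty)$. Differentiating $k$ times at $s=0$ gives
\[
\int g^{(k)}(w_\delta)V^k\,d\Sigma=0 .
\]
The image of $V^k\Sigma$ under $w_\delta$ therefore has vanishing $k$th distributional derivative on $(0,\infty)$. It has a polynomial density there, and this polynomial is zero because the measure is finite. Letting $\delta\downarrow0$ gives $\int g(w)V^kd\Sigma=0$ for all $k\ge0$.

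The function $\theta\mapsto\int g(w)e^{i\theta V}d\Sigma$ is analytic in a strip around the real axis, so it vanishes identically. Since $\mathcal V_0$ is linear, Fourier uniqueness shows that every finite vector of its members has zero image measure under $g(w)\Sigma$. By continuity and separability, countably many members already separate points. Hence the $x$-marginal of $g(w)\Sigma$ vanishes for every $g\in C_c^\infty(0,\infty)$.

As $(x,w)$ determines $(x,r)$, it follows that $\Sigma=0$ on $\{d(x,u)<r\}$. These sets cover $\M\times(0,\infty)$ as $u$ runs through a countable dense set. Lemma~\ref{lem:ball} now gives $\mu=\nu$.

{\it Step 3.} The space $\mathcal V$ separates points, since $d(\cdot,x)^p-d(\cdot,y)^p$ separates $x$ from $y$. In case (i) all its members are bounded, so $\mathcal V_0=\mathcal V$.

In case (ii), fix an integer $n>p$ and put $v(z)=\sum_{j=0}^n(-1)^j\binom nj|z-j|^p$. This function tends to zero at infinity. It is not identically zero, because it is not smooth at $0$. It therefore has no nonzero period, and its rational translates separate the points of $\R$. The bounded functions
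\[
V(x)=\int_0^bv(x(t)-a)\,dt,\qquad a\in\mathbb Q,\quad b\in[0,1],
\]
belong to $\mathcal V$, with $u_j=(a+j)1_{[0,b]}$. Differentiating in $b$ shows that they separate the points of $L^p[0,1]$.

In case (iii), each $V\in\mathcal V$ satisfies $|V(x)|\le C_V\{1+d(o,x)^{p-1}\}$. It suffices to show that $\nu$ inherits the tail condition. Choose $a$ with $\nu\{d(o,\cdot)\le a\}\ge1/2$. If $d(o,x)\le a$ and $d(o,y)>t+2a$ with $t>0$, then $d(x,y)^p-d(x,o)^p>t^p$. By \eqref{eq:radon}, this last event has the same probability under $\nu\otimes\nu$ and $\mu\otimes\mu$. Hence
\[
\tfrac12\,\nu\{d(o,\cdot)>t+2a\}\le\Lambda_\mu\{r>t\}\le2\mu\{d(o,\cdot)>t/2\}.
\]
So $\mathcal V_0=\mathcal V$ again. \qed

\subsection{Proofs of Lemma~\ref{lem:cone} and Theorem~\ref{thm:hilbert}}\label{p:hilbert}

Suppose $J_\mu=J_\nu$, so that \eqref{eq:radon} holds with $p=2$. Let $E$ be a subspace of odd dimension $2l+1$, and let $x_E$ denote the projection of $x$ onto it. Fix $\kappa>0$ and a probability density $\phi\in C_c^\infty(0,\infty)$. We use the bounded test function
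\[
g(s)=\int_0^s\phi^{(l)}(c)\,\Bes_0(\kappa\sqrt{s-c})\,dc\quad(s>0),\qquad g(s)=0\quad(s\le0),
\]
which is a smoothed form of the Klein--Gordon propagator. For $\omega\in E$, put $\tau=(\|\omega\|^2+\kappa^2)^{1/2}$. Then
\begin{equation}\label{eq:KG}
\int_Ee^{i\langle\omega,v\rangle}g(s-\|v\|^2)\,dv
=\frac{2\pi^l}{\tau}\int\phi(c)\sin\big(\tau\sqrt{(s-c)_+}\big)\,dc=:G_\omega(s).
\end{equation}
Indeed, both sides are continuous in $s$, vanish for $s\le0$, and grow at most polynomially. The Laplace transforms of $\Bes_0(\kappa\sqrt s)$ and $\sin(\tau\sqrt s)$ are $\lambda^{-1}e^{-\kappa^2/(4\lambda)}$ and $\frac12\sqrt\pi\,\tau\lambda^{-3/2}e^{-\tau^2/(4\lambda)}$. After a Gaussian integration over $E$, both sides of \eqref{eq:KG} are seen to have Laplace transform
\[
\pi^{l+1/2}\lambda^{-3/2}e^{-\tau^2/(4\lambda)}\int\phi(c)e^{-\lambda c}\,dc .
\]

Let $\beta\in C_c^\infty(E)$ and $\psi(u)=\int_Ee^{i\langle\omega,u\rangle}\beta(\omega)\,d\omega$. Integrate the identity $\int g(r^2-\|x-u\|^2)\,d\Sigma=0$ against $\psi(u)\,du$ over $E$. Since $\psi$ is integrable, $g$ is bounded and $|G_\omega|\le2\pi^l/\kappa$, Fubini's theorem gives
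\[
\int_E\beta(\omega)\int e^{i\langle\omega,x\rangle}G_\omega(r^2-\|x-x_E\|^2)\,d\Sigma\,d\omega=0 .
\]
The inner integral is continuous in $\omega$, so it vanishes on $E$. Now fix $\omega$ and let $\phi$ concentrate at zero. Then let $E$ increase through odd-dimensional subspaces that contain $\omega$ and have dense union. Bounded convergence gives
\[
\int e^{i\langle\omega,x\rangle}\sin(\tau r)\,d\Sigma=0\qquad(\tau>\|\omega\|),
\]
which proves Lemma~\ref{lem:cone}.

Let $\sigma_\omega$ be the $r$-marginal of $e^{i\langle\omega,x\rangle}\Sigma$ on $(0,\infty)$, extended to an odd measure on $\R$. Its Fourier transform is continuous and is supported in $[-\|\omega\|,\|\omega\|]$. In particular $\sigma_0=0$, so the two interpoint distance laws equal the same $\varrho$.

For general $\omega$, Fourier inversion shows that $\sigma_\omega$ has a density $h_\omega$ that is entire, of exponential type, and bounded on $\R$. Moreover, $|h_\omega(r)|\,dr\le2\varrho(dr)$ on $(0,\infty)$. Suppose $h_\omega\not\equiv0$. Then $h_\omega$ vanishes to finite order at zero, which contradicts (i). Also, every nonzero entire function $h$ of exponential type that is bounded on $\R$ has $\int_\R(1+r^2)^{-1}\big|\log|h(r)|\big|\,dr<\infty$ \citep[Chapter~III]{Koosis}. This contradicts (ii).

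Under either condition, therefore, $\sigma_\omega=0$ for every $\omega$. Thus $\Sigma=0$ on $\M\times(0,\infty)$, and Lemma~\ref{lem:ball} applies. \qed

\subsection{Proof of Theorem~\ref{thm:sup}}\label{p:sup}

Write $D=1-J$. Both $D_\mu$ and $D_\nu$ are continuous and positive, and they tend to zero at infinity. Their ranges are intervals with infimum zero. By hypothesis, $D_\nu=\Phi\circ D_\mu$ for an increasing bijection $\Phi$ between these intervals. Thus $\Phi$ is continuous and $\Phi(0+)=0$. Note also that $(X,R)$ has full support in $\M\times(0,\infty)$.

{\it Step 1.} For $u\in\M$ and a finite set $K\subset[0,1]\times\R$, put
\[
f_{u,K}(x)=\max\Big\{\|x-u\|,\max_{(t,y)\in K}|x(t)-y|\Big\},\qquad
D(u,K)=\Prob\{f_{u,K}(X)<R\}.
\]
Form $u_n$ by adding to $u$ disjoint triangular spikes of vanishing width, with one spike reaching height $y$ near time $t$ for each $(t,y)\in K$. Then $\|x-u_n\|\to f_{u,K}(x)$ for every $x$. Conditionally on $X$, the variable $R$ has no atoms. Hence $D(u_n)\to D(u,K)$, and $D(u,K)$ is continuous in the heights $y$. Since $0<D(u,K)\le D(u)$, we obtain $D_\nu(u,K)=\Phi(D_\mu(u,K))$.

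{\it Step 2.} Fix an interior point $y_0$ of the range of $D_\mu$, and choose $u$ with $D_\mu(u)>y_0$. For $0\le\alpha,\beta\le\ell$, let
\[
K(\ell,\alpha,\beta)=\{(0,u(0)+\ell),\ (0,u(0)-\ell),\ (1,u(1)+\alpha),\ (1,u(1)-\beta)\}.
\]
By the intermediate value theorem, some $\ell>0$ satisfies $D_\mu(u,K(\ell,\ell/2,\ell/2))=y_0$. Fix this $\ell$.

Let $B$ be the event that the band $(X-R,X+R)$ contains the graph of $u$ and the first two points. On $B$ we have $R>\ell$. On $B$, the third point is missed exactly when $X(1)+R\le u(1)+\alpha$, and the fourth exactly when $X(1)-R\ge u(1)-\beta$. Missing both would force $2R\le\alpha+\beta\le2\ell$. Therefore, under either law,
\begin{equation}\label{eq:add}
D(u,K(\ell,\alpha,\beta))=\Prob(B)-G_1(\alpha)-G_2(\beta),
\end{equation}
where the continuous functions $G_1$ and $G_2$ depend on the law.

These functions are strictly increasing on $(0,\ell)$. For $G_1$, the band with $r=2\ell$ and $x(t)=u(t)+t(\alpha-r)$ lies in the open set $B$ and has $x(1)+r=u(1)+\alpha$. The claim then follows from full support, and $G_2$ is symmetric. Applying \eqref{eq:add} to both laws yields
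\[
\Phi(y_0+a+b)+\Phi(y_0)=\Phi(y_0+a)+\Phi(y_0+b)
\]
for all small $|a|$ and $|b|$. So the continuous function $\Phi$ is affine near each $y_0$. It follows that $\Phi(y)=\kappa y$ for a constant $\kappa$.

{\it Step 3.} Take $u=u_1$, and let $K$ increase to a dense subset of the graphs of $u_2,\dots,u_k$. By Assumption~\ref{a:ties}, the measures $\Lambda_\nu$ and $\kappa\Lambda_\mu$ agree on all finite intersections of the sets $\{(x,r):\|x-u_i\|<r\}$. As $u_i$ runs through a countable dense set, these sets cover $\M\times(0,\infty)$. They also separate its points, since distinct open balls in a normed space differ on a set with nonempty interior. By the $\pi$--$\lambda$ theorem, $\Lambda_\nu=\kappa\Lambda_\mu$ on $\M\times(0,\infty)$. This set has probability one under both laws, so $\kappa=1$ and $\mu=\nu$. The last assertion of the theorem follows because $F_J$ is strictly increasing on the range of $J$. \qed

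\subsection{Proof of Theorem~\ref{thm:plane}}\label{p:plane}

The difference $f_+-f_-$ will have its spectrum in a long range of high frequencies. On most of this range it solves a homogeneous differential equation. Small oscillations added to $f_0$ switch that solution on and off.

{\it Step 1: reduction to a differential equation.}
For a rotationally symmetric $f$, write $\hat f(\rho)=\int\Bes_0(\rho|x|)f(x)\,dx$. Define
\[
A\phi(\rho)=\frac2\pi\int_0^{\pi/2}\phi(2\rho\sin\theta)\,d\theta
=\frac2\pi\int_0^{2\rho}\frac{\phi(t)\,dt}{\sqrt{4\rho^2-t^2}} .
\]
Neumann's formula gives $A\hat f(\rho)=\int\Bes_0(\rho|x|)^2f(x)\,dx$. If $\mu$ has density $f$ and finite variance, then $1-J_\mu$ is continuous and integrable. By \eqref{eq:cover}, its Fourier transform at $|\omega|=\rho>0$ is
\[
\frac{2\pi}\rho\,\E\big[e^{i\langle\omega,X\rangle}R\,\Bes_1(\rho R)\big]
=-\frac{2\pi}\rho\,\partial_\tau\E\big[e^{i\langle\omega,X\rangle}\Bes_0(\tau R)\big]\Big|_{\tau=\rho}.
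\]
The last expectation equals $\hat f(\tau)\,\E[\Bes_0(\rho|X|)\Bes_0(\tau|X|)]$. Its derivative at $\tau=\rho$ is $\hat f'A\hat f+\frac12\hat f\,(A\hat f)'$. Hence two densities with transforms $m\pm\eta s$ have the same GMDF if
\begin{equation}\label{eq:ode}
as'+\tfrac12a's+bm'+\tfrac12b'm=0,\qquad\text{where } a=Am,\quad b=As .
\end{equation}
Where $a>0$, substitute $q=b/a$ and $s=a^{-1/2}Y-qm$. Direct differentiation turns \eqref{eq:ode} into
\begin{equation}\label{eq:Y}
Y'=\tfrac12\sqrt a\,m\,q' .
\end{equation}

{\it Step 2: the oscillations.}
Fix a smooth $g$ supported in $[0,2]$, with $\int g=0$ and $g'>0$ on $(0,1]$. Fix a smooth odd $k\not\equiv0$ supported in $\{1/4\le|t|\le1/2\}$, with $k\ge0$ on $(0,\infty)$. Let $N$ be large, and put $L=\log N$, $e_1=3N$ and $e_2=4N$. For $\lambda\in[-L^2,L^2]^2$, set
\[
m=\hat f_0+m_\lambda,\qquad
m_\lambda(\rho)=N^{-3/4}\sum_{j=1}^2\{\lambda_jk(\rho-e_j)+g(\rho-2e_j)\}.
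\]
The function $m_\lambda$ is supported in the union $W$ of the six intervals
\[
E_j^-=[e_j-\tfrac12,e_j-\tfrac14],\qquad E_j=[e_j+\tfrac14,e_j+\tfrac12],\qquad H_j=[2e_j,2e_j+2].
\]
All of them lie in $I=[3N-1,8N+2]$. Until Step~5, constants are independent of $N$, of $\lambda$, and of the function $q$ introduced below.

We first check positivity. For $\phi\in\{g,k\}$ and $e\in[3N,8N]$,
\begin{equation}\label{eq:ripple}
\Big|\int\phi(\rho-e)\Bes_0(\rho t)\rho\,d\rho\Big|\le CN^{1/2}(1+t)^{-K},\qquad t\ge0 .
\end{equation}
For $t\le1$, use $\int\phi=0$ to integrate by parts once, and note that $|\partial_\rho\{\rho\Bes_0(\rho t)\}|\le C(1+\rho t)^{1/2}$. For $t\ge1$, write $\Bes_0(z)=\operatorname{Re}\{e^{iz}w(z)\}$, where $|w^{(j)}(z)|\le C_jz^{-1/2-j}$ for $z\ge1$, and integrate by parts $\lceil K\rceil$ times. By \eqref{eq:ripple}, the inverse Fourier transform $\check m_\lambda$ satisfies
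\begin{equation}\label{eq:small}
|\check m_\lambda|\le CL^2N^{-1/4}f_0 .
\end{equation}

{\it Step 3: estimates for $A$ and $a$.}
For $\rho\in I$, the two formulas for $A$ give the following facts.
\begin{enumerate}
\item[(A1)] $|A\phi(\rho)|\le\|\phi\|_\infty$. If $\phi$ is supported in $W$, then $|A\phi(\rho)|\le CN^{-1/2}\|\phi\|_\infty$.
\item[(A2)] If $\phi\in C^1$, then $(A\phi)'(\rho)=\rho^{-1}A[t\phi'(t)](\rho)$.
\item[(A3)] If $\phi$ vanishes beyond $1.9\rho$, then $A\phi$ is smooth near $\rho$, and $|(A\phi)'(\rho)|\le CN^{-2}\|\phi\|_1$.
\end{enumerate}
We have $\int_0^\infty\hat f_0=\int|x|^{-1}f_0(x)\,dx>0$. So $A\hat f_0\asymp N^{-1}$ on $I$, while $Am_\lambda=O(L^2N^{-5/4})$. We claim that
\begin{equation}\label{eq:a}
\begin{gathered}
a\asymp N^{-1}\ \text{ on }I,\qquad a'\asymp N^{-5/4}\ \text{ on }E_1\cup E_2,\\
|a'|\le CN^{-2}\ \text{ on }E_1^-\cup E_2^-\cup[5N,8N+2],
\end{gathered}
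\end{equation}
where $\asymp$ includes positivity. The last bound follows from (A3), since $A\phi(\rho)$ ignores the values of $\phi$ beyond $2\rho$. On $E_j$, the only relevant term not covered by (A3) is the one supported in $H_j$. There $2\rho-2e_j\in[1/2,1]$. By (A2) and the positivity of $g'$ on $(0,1]$, this term contributes a positive amount of order $N^{-3/4}N^{-1/2}$.

{\it Step 4: an invariant convex set.}
Let $\mathcal K$ be the set of pairs $(\lambda,q)\in[-L^2,L^2]^2\times C^1(W)$ such that
\begin{gather*}
0\le q\le LN^{3/2}\ \text{ on }W,\qquad
L^{-1}N^{5/4}\le-q'\le L^2N^{5/4}\ \text{ on }E_1\cup E_2,\\
|q'|\le N\ \text{ on the other four intervals.}
\end{gather*}
This set is nonempty, closed and convex. Given $(\lambda,q)\in\mathcal K$, put $a=A(\hat f_0+m_\lambda)$. Choose $\lambda^*$ so that
\[
Y(\rho)=\frac12\int_{W\cap[0,\rho]}\sqrt a\,m_{\lambda^*}\,q'
\]
equals $1$ between $E_1$ and $E_2^-$, and equals $0$ beyond $H_2$.

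This is a triangular linear system. In the coefficient of $\lambda_j^*$, the interval $E_j$ contributes at least $c/L$ in absolute value, while $E_j^-$ contributes $O(N^{-1/4})$. Each $H_j$ contributes $O(N^{-1/4})$ to $Y$. Hence $\lambda^*$ is well defined, and $|\lambda_j^*|\le CL\le L^2$. The function $Y$ is monotone on each $E_j$ and has total variation $o(1)$ elsewhere, so $-o(1)\le Y\le1+o(1)$. Beyond $E_2$, we have $|Y|\le CN^{-1/4}$ and $|Y'|\le CN^{-1/4}1_{H_1\cup H_2}$.

Now define
\[
s=a^{-1/2}Y-q\,m_{\lambda^*},\qquad b=As,\qquad q^*=(b/a)|_W .
\]
Extended by zero, $s$ is a $C^1$ function supported in $I$, and $\|s\|_1\le CN^{3/2}$. We show that $(\lambda^*,q^*)\in\mathcal K$ for large $N$.

For $\rho\in W$, the probability kernel of $A$ gives mass at least $c$ to the interval between $E_1$ and $E_2^-$, where $Y=1$. Also $A(qm_{\lambda^*})=O(L^3N^{1/4})$ by (A1). Thus $b\asymp N^{1/2}$ and $q^*\asymp N^{3/2}$ on $W$.

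On $H_1\cup H_2$, (A3) gives $|b'|\le CN^{-1/2}$. For $\rho\in E_j^-\cup E_j$, take a smooth cutoff $\chi$ that equals $1$ below $2e_j-N$ and $0$ above $2e_j-N/2$, with $0\le\chi\le1$ and $|\chi'|\le C/N$. By (A3), the part $\chi s$ contributes $O(N^{-1/2})$ to $b'(\rho)$. On $[0,2\rho]$, the bounds on $Y$, $a'$ and $q'$ give
\[
\{(1-\chi)s\}'=\{-q\,m_{\lambda^*}'+O(N^{1/4})\}1_{H_j}+O(N^{-3/4}).
\]
Therefore (A1) and (A2) yield
\[
b'(\rho)=-\rho^{-1}A[t\,q\,m_{\lambda^*}'1_{H_j}](\rho)+O(N^{-1/4}).
\]
The first term vanishes on $E_j^-$. On $E_j$ it lies in $[-CLN^{1/4},0]$, because $q\ge0$ and $g'\ge0$ on the range of integration.

Insert these estimates and \eqref{eq:a} into $(q^*)'=b'/a-ba'/a^2$. We obtain
\[
cN^{5/4}\le-(q^*)'\le CLN^{5/4}\ \text{ on }E_1\cup E_2,\qquad
|(q^*)'|\le CN^{3/4}\ \text{ on the rest of }W.
\]
Hence $(\lambda^*,q^*)\in\mathcal K$.

{\it Step 5: conclusion.}
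Fix $N$ large enough for Step~4 and for the right side of \eqref{eq:small} to be at most $\epsilon f_0/2$. The map $(\lambda,q)\mapsto(\lambda^*,q^*)$ is continuous. As $(\lambda,q)$ ranges over $\mathcal K$, the functions $s$ are bounded in $C^1$ and the functions $a$ are bounded in $C^2(I)$. The kernel of $A$ is continuous in $\rho\in I$ as an element of $L^1$. By (A2), the derivatives $(q^*)'$ are therefore equicontinuous, and the image of the map is relatively compact. Schauder's theorem gives a fixed point.

At the fixed point, $q=b/a$ on $W$, and \eqref{eq:Y} holds there. On $I\setminus W$, both $m$ and $Y'$ vanish. Thus \eqref{eq:ode} holds on $I$. Outside $I$ we have $s=0$ and $m=\hat f_0$, and $b$ vanishes near the support of $\hat f_0$. So \eqref{eq:ode} holds everywhere. The solution is nonzero, since $s=a^{-1/2}$ between $E_1$ and $E_2^-$.

By (A3), $b$ is smooth near $H_1\cup H_2$, so $s$ is smooth beyond $4N+1$. Splitting with $\chi$ as above then shows that $b$ is smooth near the other four intervals. Hence $s\in C_c^\infty(0,\infty)$. Both $\check s$ and $\check m_\lambda$ are real rotationally symmetric Schwartz functions with integral zero. For small $\eta>0$, the functions
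\[
f_\pm=f_0+\check m_\lambda\pm\eta\check s
\]
have all the required properties. \qed

\subsection{Proof of Proposition~\ref{prop:test}}\label{p:test}

(i) Fix $\epsilon>0$. Choose a compact set $K$ and a number $\ell$ with $\Prob(X\notin K\text{ or }R>\ell)<\epsilon$. By Assumption~\ref{a:ties} and dominated convergence, some $\delta>0$ satisfies $\E\sup_t\Prob(|R-t|\le\delta\mid X)<\epsilon$. By the Arzel\`a--Ascoli theorem, the functions $\min\{d(\cdot,u),\ell\}$ have a finite $\delta$-net $f_1,\dots,f_k$ in $C(K)$.

Inside $K\times[0,\ell]$, each set $\{r\le d(x,u)\}$ lies between $\{r\le f_i(x)-\delta\}$ and $\{r\le f_i(x)+\delta\}$ for some $i$. These sets thus admit finitely many brackets of $\Lambda_\mu$-size at most $2\epsilon$. The strong law for bounded $V$-statistics, applied to the ends of the brackets, proves the claim.

(ii) Condition on $X_i$. The conditional means of $J_{\mu,n}(X_i)$ and $J_{\nu,n}(X_i)$ differ from $J_\mu(X_i)$ by at most $3/n$ and $1/n$, respectively. Changing one other observation changes either statistic by at most $2/n$. The bounded differences inequality and a union bound give $\Prob(T_n>2t+4/n)\le4ne^{-nt^2/2}$. Take $t=\sqrt{2\log(4n/\alpha)/n}$.

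(iii) This follows from (i), because $J_\mu-J_\nu$ is continuous and the sequence $(X_i)$ is almost surely dense. \qed

\end{document}
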